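# How Small Can the Logged Assortments Be? Minimax Offline Assortment Learning under Mixed Logit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a firm that must choose among large assortments, although each of its $n$ past customers saw at most $m$ items. Demand is an arbitrary mixture of logit models in which each customer's attraction values lie within a factor $\kappa$ of one another. The data cover random sub-assortments of an optimal assortment, which itself may never have been offered. For bounded coverage and a bounded number of candidates, we show that the minimax regret is of order
$$n^{-1/(2+\Theta(\xi))},\qquad \xi=\sqrt{\kappa}\,\max\Big\{\sqrt{\tfrac{\log n}{m}},\ \tfrac{\log n}{m}\Big\},$$
with universal constants. In particular, $m\asymp\kappa\log^3 n$ is necessary and sufficient for root-$n$ regret, however large the assortments are and however many customer types there are. The upper bound comes from an extrapolation inequality that also applies to the PASTA algorithm of Dong et al. (2025) without modification. With exact choice probabilities, displays of size $\Theta(\sqrt\kappa\log(1/\varepsilon))$ are necessary and sufficient to determine all choice distributions within $\varepsilon$.

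## 1 Introduction

A seller often has to evaluate a large assortment from sales on small displays. A catalog may have been tested on a rotating shelf, or a few recommendations at a time. Under the multinomial logit (MNL) model, small displays identify the model. With heterogeneous customers they do not. Dong et al. (2025, Section 3.2) exhibit two latent class logit models that agree on both singletons and disagree on whether the pair is optimal. Their PASTA framework avoids this difficulty by assuming that an optimal assortment appears in the data.

Their example concerns displays of size one. We ask what becomes of it as the displays grow: *how large must the logged assortments be before it no longer matters that the optimal one was never offered?*

We answer this question for all mixtures of logits with bounded utilities. Let $m$ be the display size, $n$ the sample size, and $\kappa$ the largest ratio between two attraction values of one customer. For bounded coverage and a bounded number of candidate assortments, the minimax regret has four regimes, up to constant factors.

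| Display size | Minimax regret |
|---|---|
| $m\le \log n$ | $\exp\{-\Theta(m/\sqrt\kappa)\}$ |
| $\log n\le m\le\kappa\log n$ | $\exp\{-\Theta(\sqrt{m\log n/\kappa})\}$ |
| $\kappa\log n\le m\le\kappa\log^3 n$ | $n^{-1/2}\exp\{\Theta(\sqrt{\kappa\log^3n/m})\}$ |
| $m\ge\kappa\log^3n$ | $n^{-1/2}$ |

None of these rates depends on the number of items or of customer types.

The cube arises as follows. The mean revenue of a random $j$-item display is a polynomial of degree $2k$ in $1/j$, up to an error $e^{-k}$, once $j\gtrsim\kappa k$. Reaching a large assortment means extrapolating this polynomial from $[1/m,1/(\kappa k)]$ to a point near zero. This amplifies noise by $\exp\{O(k\sqrt{\kappa k/m})\}$, and root-$n$ accuracy needs $k\asymp\log n$. Our lower bound shows that every procedure pays this price.

**Major Contributions.** (1) We prove an extrapolation theorem for mixed logit that is free of the assortment size. It gives PASTA a regret guarantee when no optimal assortment is ever observed. (2) We prove a lower bound of the same form for all $m$, $n$ and $\kappa$, which locates the root-$n$ threshold at $\kappa\log^3n$. (3) We show that the worst-case ambiguity left by exact knowledge of all displays of size at most $m$ is $\exp\{-\Theta(m/\sqrt\kappa)\}$.

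**Paper Organization.** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the extrapolation theorem and its consequence for PASTA. Section 5 treats specific model classes and minimax optimality. The longer proofs are in the appendices.

## 2 Related Work

**Offline Assortment Learning.** Dong et al. (2025) apply pessimism (Jin et al., 2021) to general choice models. Their bound is infinite if no optimal assortment is logged. Han et al. (2025) show that under MNL it suffices to cover the optimal items, and Lu et al. (2026) and Zhang et al. (2026) study robust and contextual MNL problems. These three works rely on a single logit component.

**Prediction from Small Choice Sets.** The closest result is that of Chierichetti et al. (2024). For general random utility models on $N$ items, they show that exact probabilities on sets of size $\Theta(\sqrt N)$ are necessary and sufficient for a small constant error. We show that bounded logit utilities remove the dependence on $N$, and we determine the effect of sampling noise. Chierichetti et al. (2018) and Tang (2020) study mixtures of two logits. Scheid et al. (2026) develop inference on identified sets for mixed logit under a fixed finite design. Corollary 5.3 quantifies the worst-case width of such sets.

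**Extrapolation and Polynomial Approximation.** Cancelling powers of $1/j$ is the idea behind Richardson extrapolation and the jackknife (see Jiao and Han, 2020). Low et al. (2019) obtain well-conditioned rules from rounded Chebyshev nodes, and Lemma A.2 builds on that idea. Demanet and Townsend (2019) obtain fractional-power rates for extrapolating noisy analytic functions. Lemma A.3 adapts polynomial approximations of OR (Buhrman et al., 1999; Huang and Viola, 2019), whose relevance to choice models was shown by Chierichetti et al. (2024). One case of our lower bound uses moment matching, as in Wu and Yang (2016). We know of no earlier result that gives the rates above.

## 3 Offline Assortment Optimization from Small Displays

### 3.1 Model and Coverage

There are $N$ items and a no-purchase option $0$. For $\kappa\ge2$, let $\mathcal M_\kappa$ consist of all choice models
$$p(a|s)=\int\frac{v_a}{v_0+\sum_{j\in s}v_j}\,G(\mathrm dv),\qquad a\in s\cup\{0\},$$
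where $G$ is any probability measure on $[1,\kappa]^{N+1}$.

The seller knows a feasible family $\mathbb S\subseteq2^{[N]}\setminus\{\emptyset\}$ and revenues $r(s,a)\in[0,1]$, with $r(s,0)=0$. Write $\mathcal V(s;p)=\sum_{a\in s}r(s,a)p(a|s)$. For the true model $p_0\in\mathcal M_\kappa$, let $s^\star$ maximize $\mathcal V(\cdot\,;p_0)$ over $\mathbb S$. The regret of $\widehat s$ is $\mathcal R(\widehat s)=\mathcal V(s^\star;p_0)-\mathcal V(\widehat s;p_0)$.

The data are $n$ independent pairs $(S_i,A_i)$ with $S_i\sim\pi$ and $A_i\sim p_0(\cdot|S_i)$. Logged displays need not belong to $\mathbb S$.

**Definition 3.1 (Coverage at Size $m$).** If $|s|>m$, let $\mu_{s,m}$ be the law obtained by drawing $j$ uniformly from $[m]$ and then a uniform $j$-subset of $s$. If $|s|\le m$, let $\mu_{s,m}$ be the point mass at $s$. Set
$$\mathcal C_m(s)=\sum_{S:\,\mu_{s,m}(S)>0}\frac{\mu_{s,m}(S)^2}{\pi(S)}\in[1,\infty].$$

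For $m\ge|s|$ this equals $1/\pi(s)$, the coefficient of Dong et al. (2025). If a fraction $\beta$ of the displays is drawn from $\mu_{s,m}$, then $\mathcal C_m(s)\le1/\beta$. Logs that are unrelated to $s$ cost more: for $\pi=\mu_{[N],m}$ and $|s|\ge\beta N\ge2m$, we have $\mathcal C_m(s)\le(2/\beta)^m$.

### 3.2 An Example

Suppose that all attraction values and revenues equal one. A display of size $j$ earns $F(j)=j/(j+1)$, and a very large assortment earns almost $1$. The proxy $F(m)$ has bias of order $1/m$, so it needs $m\gtrsim\sqrt n$ for root-$n$ accuracy. For even $m$, the combination
$$2F(m)-F(m/2)=1-\frac{2}{(m+1)(m+2)}$$
needs only $m\gtrsim n^{1/4}$, but it amplifies noise threefold. The problem is to determine how far this trade can be pushed, uniformly over $\mathcal M_\kappa$.

## 4 Pessimistic Learning by Extrapolation

**Notations.** The symbols $c$, $C$ and $\lesssim$ refer to universal positive constants. Let $\mathrm{TV}_s(p,p')$ be the total variation distance between $p(\cdot|s)$ and $p'(\cdot|s)$, and let
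$$H^2(p,p')=\tfrac12\,\mathbb E_{S\sim\pi}\sum_a\big(\sqrt{p(a|S)}-\sqrt{p'(a|S)}\big)^2.$$

### 4.1 The Extrapolation Theorem

For $\delta\in(0,1)$ and $b>0$, define
$$\ell=\log\frac1\delta,\qquad \xi=\sqrt\kappa\max\Big\{\sqrt{\frac\ell m},\frac\ell m\Big\},\qquad \omega_b(\delta)=\delta^{1/(1+b\xi)}.\tag{1}$$
Extend $\omega_b$ continuously by $\omega_b(0)=e^{-m/(b\sqrt\kappa)}$ and $\omega_b(\delta)=1$ for $\delta\ge1$.

The function $\ell/(1+b\xi)$ increases with $\ell$, while $1/(1+b\xi)$ decreases. Hence $\omega_b$ is nondecreasing, and $\omega_b(t\delta)\le t\,\omega_b(\delta)$ for $t\ge1$. It is also nondecreasing in $b$, and for $\delta\in(0,1)$,
$$\delta\le\omega_b(\delta)\le\delta e^{b\ell\xi}.\tag{2}$$

**Theorem 4.1.** There is a universal constant $C_0\ge1$ with the following property, where $\omega=\omega_{C_0}$. For all $\kappa\ge2$, integers $m,L\ge1$ and $\delta\in(0,1]$, there is $W:[m]\to\mathbb R$ such that $\delta\|W\|_\infty\le C_0\,\omega(\delta)$ and
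$$\Big|\sum_{a\in s}r_a\,p(a|s)-\mathbb E_{S\sim\mu_{s,m}}\Big[W(|S|)\sum_{a\in S}r_a\,p(a|S)\Big]\Big|\le C_0\,\omega(\delta)$$
for every $p\in\mathcal M_\kappa$, every $s$ of size $L$ and every $r\in[0,1]^s$.

The proof, in Appendix A, constructs $W$ explicitly.

**Corollary 4.1.** For all $p,p'\in\mathcal M_\kappa$, all $s$ and all $m$,
$$\mathrm{TV}_s(p,p')\le3C_0\,\omega\big(\mathbb E_{S\sim\mu_{s,m}}\mathrm{TV}_S(p,p')\big)\le5C_0\,\omega\big(\sqrt{\mathcal C_m(s)}\,H(p,p')\big).$$

*Proof.* Either an event or its complement omits $0$, so $\mathrm{TV}_s=\max_{r\in[0,1]^s}|\sum_{a\in s}r_a(p-p')(a|s)|$. Apply Theorem 4.1 to both models with $\delta=\mathbb E_{\mu_{s,m}}\mathrm{TV}_S$, taking a limit if this is zero. The two weighted expectations differ by at most $\delta\|W\|_\infty$, which proves the first inequality. By Cauchy–Schwarz,
$$\delta^2\le\mathcal C_m(s)\,\mathbb E_\pi\mathrm{TV}_S^2\le2\,\mathcal C_m(s)H^2(p,p'),$$
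which proves the second. ∎

### 4.2 General Regret Guarantees

Given a family $\mathcal P\subseteq\mathcal M_\kappa$, PASTA forms the set $\Omega_n$ of models whose average log-likelihood is within $\alpha_n$ of the maximum. It returns
$$\widehat s_n\in\arg\max_{s\in\mathbb S}\ \inf_{p\in\Omega_n}\mathcal V(s;p).$$

**Theorem 4.2.** On the event that $p_0\in\Omega_n$ and $\sup_{p\in\Omega_n}H^2(p,p_0)\lesssim\alpha_n$,
$$\mathcal R(\widehat s_n)\lesssim\inf_{m\ge1}\ \omega\big(\sqrt{\mathcal C_m(s^\star)\,\alpha_n}\big),$$
where $\omega$ depends on $m$ through (1).

*Proof.* As in Dong et al. (2025, Lemma 4.1),
$$\mathcal V(\widehat s_n;p_0)\ge\inf_{p\in\Omega_n}\mathcal V(\widehat s_n;p)\ge\inf_{p\in\Omega_n}\mathcal V(s^\star;p).$$
Thus $\mathcal R(\widehat s_n)\le\sup_{p\in\Omega_n}\mathrm{TV}_{s^\star}(p,p_0)$, and Corollary 4.1 applies. ∎

The event is that of their Assumption 1(III). The algorithm needs to know neither $m$ nor $\pi$. Letting $m\to\infty$ recovers their rate $\sqrt{\alpha_n/\pi(s^\star)}$, while finite $m$ gives a guarantee even when $\pi(s^\star)=0$.

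## 5 Applications

### 5.1 Latent Class Logit Model

Consider mixtures of $K$ logits with utilities $x_j^\top\theta_k$ in dimension $d$, where $\|x_j\|_2\le C_x$ and $\|\theta_k\|_2\le C_\Theta$. After rescaling, these models lie in $\mathcal M_\kappa$ with $\kappa=\max\{2,e^{2C_xC_\Theta}\}$.

Put $D=Kd+K-1$. For $n\gtrsim D\log(n/D)$, Dong et al. (2025, Theorem 4.2 and the proof of Theorem 5.2) show that the event of our Theorem 4.2 has probability at least $1-\eta$ for
$$\alpha_n\asymp\frac Dn\log\frac{KNe^{C_xC_\Theta}n}{D}+\frac1n\log\frac1\eta.$$
We may take $\alpha_n\ge1/n$. Then (2) gives the following.

**Corollary 5.1.** In this model, with probability at least $1-\eta$, PASTA satisfies $\mathcal R(\widehat s_n)\lesssim\sqrt{\mathcal C_m(s^\star)\alpha_n}$ for every $m\ge\kappa\log^3n$.

### 5.2 Nonparametric Mixed Logit Model

When $\pi$ is known, no complexity restriction on the mixing law is needed.

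**Theorem 5.1.** Given $\pi$, $\kappa$, $m$ and $\eta\in(0,1)$, there is a pessimistic rule $\widehat s$ such that, for every $p_0\in\mathcal M_\kappa$, with probability at least $1-\eta$,
$$\mathcal R(\widehat s)\lesssim\omega\Big(\sqrt{\mathcal C_m(s^\star)\log(2|\mathbb S|/\eta)/n}\Big).$$

### 5.3 Minimax Optimality

**Theorem 5.2.** Let $\kappa\ge2$, $m\ge1$ and $n\ge\mathcal C\ge2$, and put $\delta=\sqrt{\mathcal C/n}$.

(i) There are item revenues in $[0,1]$, a family $\mathbb S$ of two assortments, a law $\pi$ on displays of size at most $m$, and two models $p_\pm\in\mathcal M_\kappa$ with the following properties. Under both models, $\mathcal C_m(s^\star)\le\mathcal C$. Every rule has regret at least $c\,\omega_c(\delta)$ with probability at least $1/3$ under one of them.

(ii) For $\mathcal C=2$, the same holds for the unconstrained family $\mathbb S=2^{[N]}\setminus\{\emptyset\}$, with regret at least $c\,\omega_c(\delta)/(\kappa+m)^2$.

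For $\mathcal C=2$, the proof also covers adaptively chosen displays of size at most $m$.

Fix $B\ge2$, and consider all instances with $p_0\in\mathcal M_\kappa$, displays of size at most $m$, $\mathcal C_m(s^\star)\le\mathcal C$ and $|\mathbb S|\le B$. Let $\mathfrak R$ be the infimum of the regrets that a rule knowing everything except $p_0$ can guarantee with probability $3/4$ on all of them.

**Corollary 5.2.** For $n\ge\mathcal C\ge2$,
$$c\,\omega_c\big(\sqrt{\mathcal C/n}\big)\le\mathfrak R\le C\,\omega_C\big(\sqrt{\mathcal C\log B/n}\big).$$
For fixed $\mathcal C$ and $B$, and any sequences $m_n,\kappa_n$, we have $\mathfrak R=O(n^{-1/2})$ if and only if $m_n=\Omega(\kappa_n\log^3n)$.

*Proof.* The bounds are Theorems 5.1 and 5.2(i). Moreover, $\omega_b(\delta)/\delta=\exp\{b\ell\xi/(1+b\xi)\}$. As $\ell\to\infty$, this stays bounded exactly when $\ell\xi$ does, that is, when $m=\Omega(\kappa\ell^3)$. ∎

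Substituting (1) gives the table of Section 1.

Finally, let $\mathfrak w(m,\kappa)$ be the supremum of $\mathrm{TV}_s(p,p')$ over all $N$, all $s$, and all $p,p'\in\mathcal M_\kappa$ that agree on every assortment of size at most $m$.

**Corollary 5.3.** We have $c\,e^{-16m/\sqrt\kappa}\le\mathfrak w(m,\kappa)\le Ce^{-cm/\sqrt\kappa}$.

## 6 Conclusion

Under mixed logit with bounded utilities, the ambiguity in the example of Dong et al. (2025) decays exponentially with the display size. Sampling noise is harder to overcome. A polynomial rate needs displays of size of order $\kappa\log n$, and the root-$n$ rate needs order $\kappa\log^3n$.

We have not matched the constants in the exponents or determined the sharp dependence on $|\mathbb S|$. Our lower bound uses many customer types, so we make no optimality claim for a fixed number of latent classes. The guarantees are statistical and do not address the cost of optimizing over $\mathbb S$.

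## Appendix A. Main Technical Theorem: Extrapolation in the Display Size

Fix $p\in\mathcal M_\kappa$, a set $s$ of size $L$, and $r\in[0,1]^s$. For $j\in[L]$, let
$$F(j)=\mathbb E\sum_{a\in S}r_a\,p(a|S),\qquad S\text{ a uniform $j$-subset of }s.$$
The target is $F(L)$. We write $T_k$ for the Chebyshev polynomial of degree $k$.

### A.1 Three Lemmas

**Lemma A.1.** For each integer $k\ge1$, there is a polynomial $P$ of degree at most $2k$ such that $|F(j)-P(1/j)|\le e^{-k}$ whenever $90\kappa k\le j\le L$.

*Proof.* By integrating over $G$, it suffices to treat a single type $v$. Let $\bar v=L^{-1}\sum_{a\in s}v_a$, and define $X$ and $Y$ by
$$jX=\sum_{a\in S}\frac{r_av_a}{\bar v},\qquad jY=\sum_{a\in S}\Big(1-\frac{v_a}{\bar v}\Big)-\frac{v_0}{\bar v}.$$
The revenue of $S$ is $X/(1-Y)\in[0,1]$, and
$$\frac X{1-Y}=\sum_{i<2k}XY^i+\frac X{1-Y}\,Y^{2k}.\tag{3}$$

Both $jX$ and $jY$ are affine in the indicators $\mathbf 1\{a\in S\}$, with coefficients that do not depend on $j$. A product of $t$ distinct indicators has mean $\binom jt/\binom Lt$, which is a polynomial of degree $t$ in $j$. Hence $\mathbb E[XY^i]$ is a polynomial of degree at most $i+1$ in $1/j$. Let $P$ be the sum of these polynomials over $i<2k$. By (3), the error is at most $\mathbb EY^{2k}$.

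For uniform $a\in s$, the variable $1-v_a/\bar v$ has mean zero, absolute value at most $\kappa$, and variance at most $\kappa$. Put $\theta=\sqrt{k/(\kappa j)}\le1/\kappa$. Sampling with replacement can only increase the mean of a convex function of the sample sum (Hoeffding, 1963, Theorem 4). Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb Ee^{\pm\theta jY}\le e^{\theta\kappa+j\theta^2\kappa}\le e^{1+k}.$$
Finally, $x^{2k}\le(2k)!\cosh x$ gives $\mathbb EY^{2k}\le(4e^2\kappa k/j)^k\le e^{-k}$. ∎

**Lemma A.2.** Let $D$, $j_0$, $M$ be integers with $1\le D\le j_0\le M/8$, and let $w\in[0,1/M]$. Put $A=1200\exp(15D\sqrt{j_0/M})$. There are numbers $c_j$ with $|c_j|\le A/M$ such that
$$P(w)=\sum_{j=j_0}^Mc_jP(1/j)$$
for every polynomial $P$ of degree at most $D$.

*Proof.* **Ideal nodes.** Let $x^2=8j_0D^2/M$, $y=\sqrt{1+x^2}$ and $d=D-1$. Define
$$u_{-1}=1,\qquad u_i=\frac{y^2+i^2}{x^2}\quad(0\le i\le d),\qquad \Lambda_i=\prod_{l\ne i}\frac{u_l}{|u_l-u_i|}.$$
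Then $u_i\le1+M/(8j_0)\le M/(4j_0)$, and so $\sum_{i\ge0}u_i\le M/4$.

For $0\le i\le d$, the product of $|l^2-i^2|$ over $l\in\{0,\dots,d\}\setminus\{i\}$ is at least $(d-i)!(d+i)!/2\ge d!^2/2$. Euler's product for $\sinh$ therefore gives
$$u_i\Lambda_i\le\frac{2}{1+i^2}\cdot\frac{y\sinh\pi y}{\pi},\qquad u_{-1}\Lambda_{-1}=\prod_{l=0}^d\frac{y^2+l^2}{1+l^2}\le\frac{y\sinh\pi y}\pi.$$
Thus $\Sigma:=\sum_iu_i\Lambda_i\le ye^{\pi y}\le A/8$, using $y\le1+3D\sqrt{j_0/M}$.

**Blocks of integers.** Let $\epsilon_i=u_i\Lambda_i/(4\Sigma)$, so that $\sum_i\epsilon_i=1/4$. Set
$$M_{-1}=M,\qquad M_{i+1}=\lfloor(1-\epsilon_i)M_iu_i/u_{i+1}\rfloor,\qquad I_i=\mathbb Z\cap\big((1-\epsilon_i)M_i,\,M_i\big].$$
We have $M_iu_i\le M$ and $M_{i+1}u_{i+1}\ge M_iu_i-\epsilon_iM-u_{i+1}$. Summing gives $(1-\epsilon_i)M_iu_i\ge M/2$. The $I_i$ are therefore disjoint subsets of $[j_0,M]$, and
$$|I_i|\ge\epsilon_iM_i\ge\Lambda_iM/(8\Sigma).$$

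**Averaging.** Choose any $n_i\in I_i$ for $-1\le i\le d$. Then $n_i/n_l\ge u_l/u_i>1$ whenever $l>i$. Since $0\le w\le1/n_l$, the Lagrange weight of the node $1/n_i$ at $w$ has absolute value at most
$$\prod_{l\ne i}\frac1{|1-n_l/n_i|}\le\prod_{l\ne i}\frac1{|1-u_i/u_l|}=\Lambda_i.$$
Average the interpolation formula over independent uniform $n_i\in I_i$. The resulting coefficient of $j\in I_i$ has absolute value at most $\Lambda_i/|I_i|\le A/M$. ∎

**Lemma A.3.** Let $k\ge2$ and $m\le M\le L$ be integers with $m^2\ge676Mk$. There are numbers $c_j$, depending only on $(m,M,k)$, such that
$$|c_j|\le\frac{e^{CMk/m}}m,\qquad\Big|F(M)-\sum_{j=1}^mc_jF(j)\Big|\le e^{-k}.$$

*Proof.* By averaging over $M$-subsets, we may assume that $L=M$. A mixed logit model is a mixture of rankings, so it suffices to treat one ranking. Let $z_t$ be the revenue of its $t$-th best item in $s$, or zero if that item ranks below $0$.

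A uniform $j$-subset misses the best $t$ items with probability $h_j(t)=\binom{M-t}j/\binom Mj\le e^{-jt/M}$. Summation by parts gives
$$F(j)=z_1+\sum_{t=1}^{M-1}h_j(t)(z_{t+1}-z_t).$$
Since $F(M)=z_1$, it suffices to find $\Gamma=\sum_{j\le m}c_jh_j$ with $\Gamma(0)=1$ and $\sum_{t\ge1}|\Gamma(t)|\le e^{-k}$.

Let $d=\lfloor m^2/(676Mk)\rfloor$, so that $1\le d\le M/k$. Let $x_t=1-h_d(t)\ge\frac12\min\{1,dt/M\}$. With $\nu=\lceil8\sqrt{M/(dk)}\rceil$ and the polynomials of Lemma C.1, define
$$\Phi(x)=(1-x)\,f_\nu(x)^k\prod_{t=1}^k\phi_{x_t}(x).$$
Then $\Phi(0)=1$, $|\Phi|\le1$ on $[0,1]$, and $\Phi(x_t)=0$ for $1\le t\le k$. The degree $D$ of $\Phi$ satisfies
$$D\le1+8\sqrt{Mk/d}+\sum_{t\le k}\big(1+\sqrt{2M/(dt)}\big)\le13\sqrt{Mk/d}.$$
Consequently $dD\le m/2$ and $D\le480Mk/m$.

For $k<t\le M/d$ we have $f_\nu(x_t)\le k/(32t)$. For $t>M/d$ we have $f_\nu(x_t)\le dk/(32M)$. Therefore
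$$\sum_{t\ge1}|\Phi(x_t)|\le32^{-k}\Big(\sum_{t>k}\frac{k^2}{t^2}+\frac{dk}M\sum_{t\ge1}e^{-dt/M}\Big)\le2k\,32^{-k}\le e^{-k}.$$

Put $m'=\lfloor m/2\rfloor$, $\bar h=\frac1{m'}\sum_{j=1}^{m'}h_j$ and $\Gamma(t)=\Phi(x_t)\bar h(t)$. By Lemma C.1(iii), $\Gamma=\sum_{i=0}^Db_ih_d^i\bar h$ with $\sum_i|b_i|\le12^D$.

It remains to expand each $h_d^i\bar h$. Let $U$ be a union of $i$ independent uniform $d$-subsets. Let $U'$ be an independent uniform subset whose size is uniform on $[m']$. Then $h_d^i(t)\bar h(t)$ is the probability that $U\cup U'$ misses the best $t$ items. The law of this union is permutation invariant, so
$$h_d^i\bar h=\sum_{j=1}^m\mathbb P(|U\cup U'|=j)\,h_j.$$
If $|U'|$ were uniform on $\{0,\dots,M\}$, then given $U$, the size $|U'\setminus U|$ would be uniform on $\{0,\dots,M-|U|\}$. The actual law of $U'$ has density at most $(M+1)/m'$ with respect to that law, and $|U|\le M/2$. Each probability in the last display is thus at most $2/m'$, and $|c_j|\le6\cdot12^D/m$. ∎

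### A.2 Proof of Theorem 4.1

If $L\le m$, take $W=1$. If $\ell<1$, take $W=0$. Now assume $L>m$ and $\ell\ge1$. We seek $c_j=W(j)/m$ such that $\sum_{j\le m}c_jF(j)$ approximates $F(L)$. Let $\xi_1\le1/40$ be a universal constant, fixed in Case 1.

**Case 1: $\xi\le\xi_1$.** Let $k=\lceil\ell\rceil$ and $j_0=\lceil90\kappa k\rceil\le182\kappa\ell$. Then $m\ge\kappa\ell/\xi^2\ge8j_0$. Apply Lemma A.2 with $D=2k$, $M=m$ and $w=1/L$. It gives $\|W\|_\infty\le A\lesssim e^{C_1\ell\xi}$ for a universal $C_1$. By Lemma A.1, the error is at most $(1+A)e^{-k}\le2A\delta$.

Choose $\xi_1\le1/(2C_1)$. Then $1-C_1\xi\ge1/(1+2C_1\xi)$, so $A\delta\lesssim\omega_{2C_1}(\delta)$.

**Case 2: $\xi>\xi_1$.** Let $k=\lfloor c_0\ell/\xi\rfloor$, where $c_0\le1$ is chosen below. Since $e^{-k/2}\le2\omega_{2/c_0}(\delta)$, it suffices to bound both the error and $\delta\|W\|_\infty$ by $Ce^{-k/2}$. If $k<2$, take $W=0$.

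Otherwise let $j_0=\max\{m,\lceil90\kappa k\rceil\}$ and $M=3600j_0$. There are coefficients $c_i'$, for $m\le i\le\min\{M,L\}$, such that
$$\sum_i|c_i'|\lesssim e^{k/2},\qquad\Big|F(L)-\sum_ic_i'F(i)\Big|\lesssim e^{-k/2}.\tag{4}$$
If $L\le M$, use the single term $F(L)$. If $L>M$, use Lemmas A.1 and A.2 with $D=2k$, for which $A=1200e^{k/2}$.

Since $\ell/\xi=\sqrt{m\min\{m,\ell\}/\kappa}$, we have
$$k\le c_0\min\{m,\ell/\xi_1\},\qquad \kappa k^2\le c_0^2\,m\min\{m,\ell\}.$$
Hence $Mk\lesssim c_0\,m\min\{m,\ell\}$. Choose $c_0$ so small that $k\le\ell/2$ and Lemma A.3 applies to every $F(i)$ in (4), with coefficients at most $e^{\ell/4}/m$.

Substitute these approximations into (4). The error remains $O(e^{-k/2})$, and
$$\delta\|W\|_\infty\lesssim e^{-\ell+k/2+\ell/4}\le e^{-k/2}.\qquad∎$$

## Appendix B. Proofs of Results in Section 5

### B.1 Proof of Theorem 5.1

Let $t=\lceil8\log(|\mathbb S|/\eta)\rceil$ and $\delta_s=\sqrt{t\,\mathcal C_m(s)/n}$. If $\delta_s\ge1$, set $\underline{\mathcal V}(s)=0$. Otherwise $t<n$. Take $W_s$ from Theorem 4.1 at level $\delta_s$, and set
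$$Z_i=\frac{\mu_{s,m}(S_i)}{\pi(S_i)}\,W_s(|S_i|)\,r(s,A_i),$$
with $Z_i=0$ outside the support of $\mu_{s,m}$. Then
$$|\mathbb EZ_i-\mathcal V(s;p_0)|\le C_0\omega(\delta_s),\qquad \mathbb EZ_i^2\le\|W_s\|_\infty^2\,\mathcal C_m(s).$$

Let $\widehat{\mathcal V}(s)$ be the median of the means of $t$ disjoint blocks of size $\lfloor n/t\rfloor$. By Chebyshev's inequality, each block mean is within $3\|W_s\|_\infty\delta_s$ of $\mathbb EZ_i$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-t/8}\le\eta/|\mathbb S|$.

Set $\underline{\mathcal V}(s)=\widehat{\mathcal V}(s)-4C_0\omega(\delta_s)$. With probability at least $1-\eta$,
$$0\le\mathcal V(s;p_0)-\underline{\mathcal V}(s)\le8C_0\omega(\delta_s)\qquad\text{for all }s\in\mathbb S.$$
A maximizer of $\underline{\mathcal V}$ then has regret at most $8C_0\omega(\delta_{s^\star})$. ∎

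### B.2 Proof of Theorem 5.2

**Step 1: perturbations of uniform choice.** Let $\gamma=\kappa-1\ge1$. For $j\ge1$ and $q\in[0,1]$, let $V=j+\gamma\,\mathrm{Bin}(j,q)$ and
$$g_j(q)=\frac{j+1}\gamma\,\mathbb E\Big[\frac\kappa{\kappa+V}-\frac1{1+V}\Big].$$
For a finite signed measure $\sigma$ on $[0,1]$, with total variation norm $\|\sigma\|$, put
$$\Psi(j)=\int g_j\,\mathrm d\sigma,\qquad\psi=\max_{j\le m}|\Psi(j)|,\qquad\lambda=\min\Big\{\frac{\gamma}{2(N+1)\|\sigma\|},\frac\delta{20\psi}\Big\}.$$

For $i\in\{0,\dots,N\}$, consider types whose coordinates other than $v_i$ are independent, equal to $\kappa$ with probability $q$ and to $1$ otherwise. Let $\tau_{i,q}$ be the law with $v_i=\kappa$ minus the law with $v_i=1$. Set $\tau_i=\gamma^{-1}\int\tau_{i,q}\,\sigma(\mathrm dq)$. This measure has total mass zero and norm at most $2\|\sigma\|/\gamma$.

Complete $\lambda\sum_i|\tau_i|$ to a probability measure $G_0$ by adding mass at $(1,\dots,1)$. The measure $G_0$ is exchangeable, so its choices are uniform. For any $Q\subseteq\{0,\dots,N\}$, both $G_0\pm\lambda\sum_{i\in Q}\tau_i$ are probability measures. They define models $p_\pm\in\mathcal M_\kappa$.

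Let $|S|=j$ and $S_+=S\cup\{0\}$. If $i\in S_+$, then $\tau_i$ contributes $\Psi(j)/(j+1)$ to the probability of $i$. By symmetry, the other $j$ options share the opposite amount equally. If $i\notin S_+$, it contributes nothing. Hence
$$p_\pm(a|S)=\frac1{j+1}\pm\frac{\lambda\Psi(j)}j\Big(\mathbf 1\{a\in Q\}-\frac{|Q\cap S_+|}{j+1}\Big).\tag{5}$$
For $j\le m$, this has the form $(1\pm e_a)/(j+1)$ with $|e_a|\le2\lambda\psi\le\delta/10$. Therefore
$$\sum_a\sqrt{p_+(a|S)\,p_-(a|S)}\ge1-\delta^2/100.\tag{6}$$

**Step 2: reduction to testing.** Let $N=L+1$, where $L\ge1$ is chosen in Step 3.

For (i), take $Q=\{1,\dots,\lceil L/2\rceil\}$ and $\mathbb S=\{[L],\{N\}\}$. Items in $Q$ have revenue $1/2$, item $N$ has revenue $|Q|/(L+1)$, and the others have revenue zero. By (5),
$$\mathcal V([L];p_\pm)-\mathcal V(\{N\};p_\pm)=\pm\frac{\lambda\Psi(L)}2\cdot\frac{|Q|}L\Big(1-\frac{|Q|}{L+1}\Big).$$
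The absolute value is at least $\lambda|\Psi(L)|/8$. Let $\pi$ draw from $\mu_{[L],m}$ with probability $1/\mathcal C$ and offer $\{N\}$ otherwise. Both coverage coefficients are at most $\mathcal C$, and the two models agree on $\{N\}$.

For (ii), take $Q=\{0\}$. Items in $[L]$ have revenue $1$, and item $N$ has revenue $L/(L+1)$. Adding an item of revenue $1$ never lowers a logit revenue. Thus $[N]$ dominates every assortment containing $N$, and $[L]$ dominates all others. With $\Delta(L)=\Psi(L)/L-\Psi(L+1)/(L+1)$, equation (5) gives
$$\mathcal V([L];p_\pm)-\mathcal V([N];p_\pm)=\mp\lambda\frac L{L+1}\Delta(L).$$
Let $\pi=\frac12(\mu_{[L],m}+\mu_{[N],m})$, which covers both assortments with coefficient at most $2$.

In both cases, (6) shows that the Hellinger affinity of the two laws of the data is at least $(1-0.02/n)^n\ge0.98$. For $\mathcal C=2$, this also holds for adaptive displays, by conditioning on the past. The total variation distance is then at most $0.2$. So under one of the two models, with probability at least $0.4$, any rule incurs regret at least
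$$\lambda|\Psi(L)|/8\quad\text{in (i)},\qquad\lambda|\Delta(L)|/2\quad\text{in (ii)}.\tag{7}$$

**Step 3: choice of $\sigma$ and $L$.** Let $C_*$ be a large universal constant. We use the functions $R_i$ and the numbers $a_l=1+l\gamma$ of Lemma C.2.

*Case A: $\ell<1$ or $\ell\xi\le C_*$.* Here $\omega_c(\delta)\lesssim\delta$. Let $\sigma$ be the unit mass at zero, so that $\Psi(j)=j/(j+\kappa)$. For (i), take $L=\lceil\kappa\rceil$, which gives $\Psi(L)\ge1/2$. For (ii), take $L=1$, which gives $\Delta(L)\gtrsim\kappa^{-2}$. In both cases $\lambda\gtrsim\delta$, and (7) proves the claims.

*Case B: $\ell\ge1$ and $\xi\ge100$.* Let $D=\min\{m,\lceil\ell\rceil\}$ and $\rho=D/(8m)$. Let $E$ be the error of best uniform approximation of $1/(1+\gamma q)$ on $[0,\rho]$ by polynomials of degree less than $D$.

Chebyshev's formula (Timan, 1963, §2.11) states that, for $a>1$, the corresponding error for $1/(a-x)$ on $[-1,1]$ is $(a-\sqrt{a^2-1})^{D-1}/(a^2-1)$. Take $a=1+2/(\gamma\rho)$ and use $\operatorname{arcosh}(1+2z^2)\le2z$. This gives
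$$E=\frac{(a-\sqrt{a^2-1})^{D-1}}{a+1}\ge\tfrac12e^{-2D/\sqrt{\gamma\rho}}\ge\tfrac12e^{-12\ell/\xi}.\tag{8}$$

By Hahn–Banach duality, some $\sigma$ on $[0,\rho]$ with $\|\sigma\|=1$ annihilates these polynomials and satisfies $\int(1+\gamma q)^{-1}\mathrm d\sigma=E$. If $D=m$, then $\psi=0$, because $g_j$ has degree less than $j$. Otherwise $D\ge\ell$, and Lemma C.2(i) gives
$$\psi\le\sum_{i\ge D}\frac{(m\rho)^i}{i!}\le\sum_{i\ge D}(e/8)^i\le2\delta.$$

Let $L_0=\lceil4\kappa/E\rceil$. By Lemma C.2(ii), $\Psi(j)\in[E/2,3E/2]$ for all $j\ge L_0$. Also, $\lambda\gtrsim E$ for every $L\le4L_0$. For (i), take $L=L_0$. For (ii), telescoping yields some $L\in[L_0,4L_0)$ with $\Delta(L)\ge E/(24L_0^2)$.

The bounds in (7) are then at least of order $E^2$ and $E^4/\kappa^2$, respectively. Since $\xi\ge100$, we have $E^2\ge E^4\gtrsim e^{-48\ell/\xi}\ge\omega_{1/100}(\delta)$.

*Case C: $\xi<100$ and $\ell\xi>C_*$.* Put $\zeta=\sqrt{\kappa\ell/m}$, so that $\zeta\le\xi\le100\zeta$. Define
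$$k=\lfloor\ell/3000^2\rfloor,\qquad\theta=\sqrt{\gamma k/m}\le\frac1{30},\qquad\beta=\frac{k\gamma}{4e}.$$
For $C_*$ large, we have $k\ge1$ and $k\theta\gtrsim\ell\xi$. We will make $\Psi$ uniformly close to the rational function
$$\Psi_0(j)=\frac{T_k(1+2\beta/m-2\beta/j)}{\prod_{l=1}^{k+1}(1+a_l/j)}.$$

First, $|\Psi_0(j)|\le1$ for $1\le j\le m$. The argument $z$ of $T_k$ is at most $1$, so the claim is clear if $z\ge-1$. If $z<-1$, then
$$|T_k(z)|\le(2|z|)^k\le(4\beta/j)^k\le k!\,(\gamma/j)^k,$$
which is at most the denominator.

Second, $\Psi_0$ is large at $j=2m$. The numerator is at least $\frac12(1+\sqrt{2\beta/m})^k\ge\frac12e^{k\theta/5}$. The denominator is at most $e^{3k\theta^2}\le e^{k\theta/10}$. Thus $\Psi_0(2m)\ge\frac12e^{k\theta/10}$.

Third, we expand $\Psi_0$ in the $R_i$. Partial fractions in $1/j$ give $\Psi_0(j)=\sum_{l=1}^{k+1}b_l\,j/(j+a_l)$, where
$$|b_l|=\frac{a_l^k\,T_k(1+2\beta/m+2\beta/a_l)}{\gamma^k(l-1)!\,(k+1-l)!}\le\frac{(7k)^k}{(l-1)!\,(k+1-l)!}.$$
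Here we used $a_l\le3k\gamma$. Hence $\sum_l|b_l|\le(14k)^k/k!\le40^k$. By Lemma C.2(iii),
$$\Psi_0=\sum_{i=0}^kd_iR_{i+1},\qquad\sum_i|d_i|\le40^k.$$

Fourth, we realize these coefficients as moments. Let $\rho=1/1440$. On polynomials $\sum_{i\le2k}p_ix^i$, with the uniform norm on $[0,1]$, consider the functional $\sum_{i\le k}p_i(-1/\rho)^id_i$. By Lemma C.1(iii), its norm is at most $(36\cdot40/\rho)^k=\rho^{-2k}$. Extend it to a signed measure by the Hahn–Banach and Riesz theorems, and substitute $q=\rho x/\gamma$. We obtain $\sigma$ on $[0,\rho/\gamma]$ with $\|\sigma\|\le\rho^{-2k}\le e^{15k}$ and
$$\int(-\gamma q)^i\,\mathrm d\sigma=\begin{cases}d_i,&0\le i\le k,\\0,&k<i\le2k.\end{cases}$$
By Lemma C.2(i), $|\Psi(j)-\Psi_0(j)|\le\rho^{-2k}\sum_{i>2k}\rho^i<1/4$ for all $j$. Consequently,
$$\psi\le2,\qquad\Psi(2m)\ge\tfrac14e^{k\theta/10}.$$

For $C_*\ge100$ we have $\gamma/m\ge\zeta^2/(2\ell)\ge1/(2\ell^3)$. So for every $L\le2m$,
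$$\lambda\gtrsim\min\{\ell^{-3}e^{-15k},\delta\}\gtrsim\delta.$$
For (i), take $L=2m$. For (ii), enlarge $C_*$ so that $\Psi(2m)\ge8$. Telescoping then yields some $L\in[m,2m)$ with $|\Delta(L)|\ge\Psi(2m)/(4m^2)$. By (2), $\delta e^{k\theta/10}\ge\omega_c(\delta)$ for a small universal $c$, and (7) completes the proof. ∎

### B.3 Proof of Corollary 5.3

The upper bound is Corollary 4.1 evaluated at $\omega(0)$. For the lower bound, use Case B with $D=m$ and $\rho=1/8$. Then $\psi=0$, so by (5) the models $p_\pm$ agree on all assortments of size at most $m$. The first inequality in (8) gives $E\ge\frac12e^{-8m/\sqrt\kappa}$. In construction (i), the two revenues of $[L_0]$ differ by at least $cE^2$. ∎

## Appendix C. Technical Lemmas

**Lemma C.1.**

(i) For $y\in(0,1]$, there is a polynomial $\phi_y$ of degree $\lceil y^{-1/2}\rceil$ with $\phi_y(0)=1$, $\phi_y(y)=0$ and $|\phi_y|\le1$ on $[0,1]$.

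(ii) For each integer $\nu\ge1$, there is a polynomial $f_\nu$ of degree $\nu-1$ with $f_\nu(0)=1$ and $0\le f_\nu(x)\le\min\{1,1/(\nu^2x)\}$ on $[0,1]$.

(iii) If $P$ has degree at most $D$ and $|P|\le1$ on $[0,1]$, then each coefficient of $P$ has absolute value at most $6^D$.

*Proof.* (i) Let $t=\lceil y^{-1/2}\rceil$, so that $\sin^2(\pi/(4t))\le y$. Take $\phi_y(x)=T_t\big(1-2x\sin^2(\pi/(4t))/y\big)$.

(ii) Take $f_\nu(x)=(1-T_\nu(1-2x))/(2\nu^2x)$. At $x=\sin^2u$, it equals $\sin^2(\nu u)/(\nu^2\sin^2u)$.

(iii) Bernstein's inequality gives $|P(z)|\le(3+\sqrt8)^D$ whenever $|z|+|z-1|\le3$. This region contains the unit disc, so Cauchy's estimate applies. ∎

**Lemma C.2.** For integers $j\ge1$, let
$$a_l=1+l\gamma,\qquad R_i(j)=\prod_{l=1}^i\frac{j+1-l}{j+a_l}.$$

(i) We have $g_j(q)=\sum_{i\ge0}(-\gamma q)^iR_{i+1}(j)$, and the terms with $i\ge j$ vanish. Moreover, $0\le R_{i+1}(j)\le\min\{1,(j/\gamma)^i/i!\}$.

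(ii) We have $|g_j(q)-1/(1+\gamma q)|\le2\kappa/j$ on $[0,1]$.

(iii) The function $j\mapsto j/(j+a_l)$ is a convex combination of $R_1,\dots,R_l$.

*Proof.* (i) Let $\mathsf D$ be the forward difference operator. Then $\mathbb Ef(\mathrm{Bin}(j,q))=\sum_i\binom jiq^i\,\mathsf D^if(0)$. For $f(t)=1/(b+\gamma t)$,
$$\mathsf D^if(0)=\frac{(-\gamma)^i\,i!}{\prod_{l=0}^i(b+l\gamma)}.$$
Put $J=j+1$. For $f(t)=\kappa/(J+\gamma+\gamma t)-1/(J+\gamma t)$, it follows that
$$\mathsf D^if(0)=(-\gamma)^i\,i!\,\frac{\kappa J-(J+(i+1)\gamma)}{\prod_{l=0}^{i+1}(J+l\gamma)}=(-\gamma)^i\,i!\,\frac{\gamma(j-i)}{\prod_{l=0}^{i+1}(J+l\gamma)}.$$
Multiplying by $\binom jiq^iJ/\gamma$ gives the expansion. For the bounds, note that the $l$-th factor of $R_{i+1}$ lies between $0$ and $\min\{1,j/(l\gamma)\}$ when $l\le j+1$, and vanishes at $l=j+1$.

(ii) Let $Y=V/j\ge1$ and $\mu=\mathbb EY=1+\gamma q$. Then
$$g_j(q)=\mathbb E\Big[\frac1Y\cdot\frac{(j+1)V}{j(V+1)}\cdot\frac V{V+\kappa}\Big].$$
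The second factor lies in $[1,1+1/j]$, and the third is positive and lies in $[1-\kappa/j,1]$. Thus $|g_j(q)-\mathbb E[1/Y]|\le\kappa/j$. Also,
$$0\le\mathbb E\frac1Y-\frac1\mu=\mathbb E\frac{(Y-\mu)^2}{Y\mu^2}\le\frac{\gamma^2q}{j(1+\gamma q)^2}\le\frac\gamma j.$$

(iii) For $0\le i\le l-1$, let $B_i(j)=R_i(j)(j-i)/(j+a_l)$. Then $B_0=j/(j+a_l)$, $B_{l-1}=R_l$, and $B_i=R_{i+1}\cdot(j+a_{i+1})/(j+a_l)$. For $i<l-1$, set $t=(a_{i+1}+i+1)/(a_l+i+1)\in[0,1]$. We have
$$j+a_{i+1}=t(j+a_l)+(1-t)(j-i-1).$$
Hence $B_i=tR_{i+1}+(1-t)B_{i+1}$, and induction proves the claim. ∎
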